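\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[A short proof of second-order localisation]{A short proof of localisation for the second-order Beckmann problem: contact preorder and invariant partitions}
\author{Claude}
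\date{Autonomous unpublished manuscript}

\keywords{second-order Beckmann problem; localisation; bimartingale couplings; convex-concave order; preorders; optimal transport}

\subjclass[2020]{Primary: 49Q22, 28A50, 60G42; secondary: 52A41}


\begin{abstract}
We give a short proof of Ciosmak's localisation theorem for the three-marginal transport problem of Bo\l{}botowski and Bouchitt\'e. The theorem states that if one optimal plan has absolutely continuous marginals, then the optimal plans are exactly the mixtures of plans induced by bimartingale couplings on the cells of a convex partition.

The proof rests on the observation that the contact relation of an optimal potential is transitive through every point where the potential is twice differentiable. Its equivalence classes form a convex partition that no optimal plan crosses. We pass to the finest partition with this property, on which the remaining assertions follow from one identity for covariance matrices. The resulting decomposition does not depend on the potential.
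\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to give a short proof of the main theorem of Ciosmak \cite[Theorem 1.1]{Ciosmak}, which describes all optimal plans in the transport problem of Bo\l{}botowski and Bouchitt\'e \cite{BB}. We prove the full statement. Apart from textbook facts, we use only the optimality condition of \cite{BB}, which is also the starting point of \cite{Ciosmak}.

\subsection{The first-order problem and its contact relation}

For the Euclidean distance cost, Kantorovich--Rubinstein duality provides a $1$-Lipschitz potential $v$ such that optimal transports move mass from $x$ to $y$ only if $v(y)-v(x)=\norm{y-x}$. By the triangle inequality this relation between $x$ and $y$ is transitive, a fact which underlies the decomposition into transport rays; see, e.g., \cite{BD}. The corresponding relation in the second-order problem need not be transitive. We shall see that it becomes transitive once a null set is removed, and that this is the only geometric fact that localisation requires.

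\subsection{The second-order problem}

\subsubsection{Three-marginal plans}

Let $\mu,\nu$ belong to the set $\mathcal P_2(\R^n)$ of Borel probability measures with finite second moments, and let their barycentres agree. We write $\Sigma(\mu,\nu)$ for the set of laws of triples $(X,Y,Z)$ of integrable random vectors such that
\begin{equation}\label{eqn:mart}
X\sim\mu,\quad Y\sim\nu,\quad \E(Z\mid X)=X,\quad \E(Z\mid Y)=Y.
\end{equation}
A plan $\sigma\in\Sigma(\mu,\nu)$ is \emph{optimal} if it attains
\begin{equation*}
\mathcal J(\mu,\nu)=\inf_{\sigma\in\Sigma(\mu,\nu)}\int c\,d\sigma,\quad\text{where } c(x,y,z)=\tfrac12\big(\norm{z-x}^2+\norm{z-y}^2\big).
\end{equation*}
By \cite{BB}, optimal plans generate solutions of the second-order Beckmann problem, in which one minimises the Schatten $1$-mass of a symmetric matrix measure $\rho$ subject to $\mathrm{div}^2\rho=\nu-\mu$.

\subsubsection{Optimality condition}

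By \cite[Theorem 1.1]{BB}, the integral $\int u\,d(\nu-\mu)$ has a maximiser among the functions $u\in\mathcal C^{1,1}(\R^n)$ with $1$-Lipschitz derivative. Moreover, for any such \emph{optimal potential} $u$, every optimal plan is concentrated on the triples $(x,y,z)$ satisfying
\begin{equation}\label{eqn:contact}
u(y)+\langle Du(y),z-y\rangle-u(x)-\langle Du(x),z-x\rangle=c(x,y,z).
\end{equation}

\subsubsection{Bimartingale couplings and convex-concave order}

Both notions come from \cite{Ciosmak}. Let $V_1,V_2\subset\R^n$ be orthogonal subspaces, with orthogonal projections $P_{V_1},P_{V_2}$. Let $\mu,\nu$ be concentrated on a translate $A$ of $V_1\oplus V_2$. The set $\Gamma_{bm}(\mu,\nu,V_1,V_2)$ of \emph{bimartingale couplings} consists of the laws of pairs $(X,Y)$ with
\begin{equation}\label{eqn:bimart}
X\sim\mu,\quad Y\sim\nu,\quad \E\big(P_{V_1}(Y-X)\mid X\big)=0,\quad \E\big(P_{V_2}(X-Y)\mid Y\big)=0.
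\end{equation}
The measures are in \emph{convex-concave order} with respect to $V_1,V_2$, written $\mu\prec_{c-c}\nu$, if $\int f\,d\mu\leq\int f\,d\nu$ for each $f\colon A\to\R$ of at most quadratic growth that is convex on the translates of $V_1$ and concave on the translates of $V_2$. Such an $f$ is separately continuous in these two variables, hence Borel.

\subsubsection{The localisation theorem}

Let $CC(\R^n)$ be the space of non-empty closed convex subsets of $\R^n$, with the Borel structure recalled in Section~\ref{s:closed}. The tangent space of $\cS\in CC(\R^n)$ is $V(\cS)=\mathrm{span}(\cS-\cS)$. The \emph{positive} and \emph{negative subspaces} of a symmetric matrix $C$ are the spans of its eigenvectors with positive and with negative eigenvalues. Its Schatten norm $\norm{C}_1$ is the sum of the absolute values of its eigenvalues.

\begin{theorem}[Ciosmak]\label{thm:main}
Assume that $\mu,\nu\in\mathcal P_2(\R^n)$ are absolutely continuous, that their barycentres agree, and that some optimal $\sigma_0\in\Sigma(\mu,\nu)$ has an absolutely continuous third marginal. Then one can find a family of closed convex sets that covers Lebesgue-almost every point of $\R^n$ exactly once, a Borel probability measure $\theta$ on $CC(\R^n)$ concentrated on this family, and measures $\mu_\cS,\nu_\cS\in\mathcal P_2(\R^n)$, $\cS\in CC(\R^n)$, with the following properties. Put
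\begin{equation*}
C_\cS=\int_{\R^n}xx^*\,d(\nu_\cS-\mu_\cS)(x),
\end{equation*}
and let $V(\cS)_1$ and $V(\cS)_2$ be the positive and negative subspaces of $C_\cS$. Then
\begin{enumerate}[label=(\roman*)]
\item\label{i:dis} $\cS\mapsto\mu_\cS$ and $\cS\mapsto\nu_\cS$ are Borel kernels, with $\mu=\int\mu_\cS\,d\theta(\cS)$ and $\nu=\int\nu_\cS\,d\theta(\cS)$,
\end{enumerate}
and, for $\theta$-almost every $\cS$,
\begin{enumerate}[label=(\roman*),start=2]
\item\label{i:conc} $\mu_\cS(\cS)=\nu_\cS(\cS)=1$,
\item\label{i:bary} the barycentres of $\mu_\cS$ and $\nu_\cS$ agree,
\item\label{i:nondeg} $C_\cS$ is non-degenerate on $V(\cS)$, and $V(\cS)=V(\cS)_1\oplus V(\cS)_2$,
\item\label{i:order} $\mu_\cS\prec_{c-c}\nu_\cS$ with respect to $V(\cS)_1,V(\cS)_2$.
\end{enumerate}
There is a Borel map $z\colon CC(\R^n)\to\R^n$ with $z(\cS)\in\cS$. For any such map, set
\begin{equation*}
R_\cS(x,y)=\Big(x,y,z(\cS)+P_{V(\cS)_2}\big(x-z(\cS)\big)+P_{V(\cS)_1}\big(y-z(\cS)\big)\Big).
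\end{equation*}
The optimal plans in $\Sigma(\mu,\nu)$ are exactly the measures
\begin{equation}\label{eqn:mixture}
\sigma=\int_{CC(\R^n)}(R_\cS)_\#\pi_\cS\,d\theta(\cS),
\end{equation}
where $\cS\mapsto\pi_\cS$ is a Borel kernel with $\pi_\cS\in\Gamma_{bm}(\mu_\cS,\nu_\cS,V(\cS)_1,V(\cS)_2)$ for $\theta$-almost every $\cS$. Finally,
\begin{equation}\label{eqn:cost}
\mathcal J(\mu,\nu)=\frac12\int_{CC(\R^n)}\norm{C_\cS}_1\,d\theta(\cS).
\end{equation}
\end{theorem}

Here a Borel kernel is a family of probability measures whose value on each Borel set is a Borel function of the index.

The proof has three ingredients. First, write $x\preceq y$ if (\ref{eqn:contact}) holds for some $z$. The failure of transitivity of $\preceq$ is measured by a scalar product. If the middle point is a point of twice differentiability of $u$, the two factors lie in different eigenspaces of the Hessian, so the product vanishes (Lemma~\ref{lem:trans}). This yields at once a convex partition that no optimal plan crosses. Second, on each cell the martingale conditions express $C_\cS$ as a difference of two positive semi-definite matrices with orthogonal ranges (Lemma~\ref{lem:cov}). This determines both the cost and the directions in which mass moves. Third, there is a finest convex partition that no optimal plan crosses (Lemma~\ref{lem:finest}), and for it $C_\cS$ cannot be degenerate.

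\subsection{Literature}

The only earlier proof of Theorem~\ref{thm:main} known to us is the one in \cite{Ciosmak}. It draws on the theory of leaves of general $1$-Lipschitz maps from \cite{Leaves}, derives a quadratic normal form for $u$ on each leaf of $Du$, and studies how neighbouring leaves meet. It then characterises the pairs of measures admitting an optimal potential with isometric derivative, proves a Strassen-type theorem, and finds a new optimal potential on each leaf. Non-degeneracy is reached after $n$ rounds of refinement and disintegration. None of these steps is needed here. Several of them are of independent interest, as is the treatment in \cite{Ciosmak} of singular third marginals, and we do not reprove those results.

Three ideas are retained from \cite{Ciosmak}. The passage from $\sigma_0$ to all optimal plans compares the means of a monotone quantity; there it is a dimension, here it is the size of an upper set of $\preceq$. Cells are sliced by translates of the range of $C_\cS$. Also, the elementary Lemma~\ref{lem:bimart} follows \cite[Section 3.3]{Ciosmak}.

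The splitting $\mathrm{id}=p+q$ of Section~\ref{s:contact} is a Moreau decomposition \cite{Moreau}. The underlying pair of convex functions, and the formula for $z$ in terms of $x$ and $y$, appear in \cite{BB}. That formula is central to Bo\l{}botowski's more general bi-martingale transport \cite{B}. The inequality $d\geq0$ of Lemma~\ref{lem:gap} is the two-point condition of Wells \cite{Wells} and Le Gruyer \cite{LeGruyer}, and (\ref{eqn:three}) is a form of the three-point identity for Bregman divergences \cite{CT}. The use of preorders to confine transport plans, and of minimal equivalence relations, goes back to Bianchini and Caravenna \cite{BC}; see also \cite{BD}. De March and Touzi \cite{DMT} construct a convex paving by minimising the mean of a monotone set functional, as we do in Lemma~\ref{lem:finest}.

\subsection{Organisation of the paper}

Section~\ref{s:preorder} introduces the contact preorder and shows that optimal plans stay in its classes. Section~\ref{s:orth} treats plans whose two increments lie in fixed orthogonal subspaces. In Section~\ref{s:descr} we choose the partition and prove Theorem~\ref{thm:main}.

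\section{Contact preorder and partition into leaves}\label{s:preorder}

In this section and in Section~\ref{s:descr}, the measures $\mu,\nu,\sigma_0$ are as in Theorem~\ref{thm:main}, and $u$ is a fixed optimal potential.

\subsection{Closed sets and partitions}\label{s:closed}

The space $CL(\R^n)$ of non-empty closed subsets of $\R^n$ carries the Wijsman topology, generated by the functions $K\mapsto\dist(a,K)$, $a\in\mathbb Q^n$. It is Polish \cite{Beer}, and $CC(\R^n)$ is a closed subspace. The next lemma gives the measurability of all our set-valued maps.

\begin{lemma}\label{lem:meas}
Let $T$ be a measurable space, and let $f\colon T\times\R^n\to[0,\infty)$ be measurable in the first variable and continuous in the second. If the sets $K(t)=\{y\mid f(t,y)=0\}$ are non-empty, then $K\colon T\to CL(\R^n)$ is measurable.
\end{lemma}
\begin{proof}
By compactness, $\dist(a,K(t))\leq r$ if and only if the infimum of $f(t,\cdot)$ over the closed ball $B(a,r)$ is zero. This infimum may be taken over a countable dense subset of the ball.
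\end{proof}

Let $\gamma$ be the standard Gaussian measure on $\R^n$ and put
\begin{equation*}
\Phi(K)=\int_{\R^n}e^{-\dist(a,K)}\,d\gamma(a)\quad\text{for }K\in CL(\R^n).
\end{equation*}
This function is bounded, continuous and strictly increasing with respect to inclusion. Hence, for random closed sets $K,K'$,
\begin{equation}\label{eqn:mono}
K\subset K'\text{ a.s. and }\E\Phi(K)\geq\E\Phi(K')\quad\Longrightarrow\quad K=K'\text{ a.s.}
\end{equation}

\begin{definition}
A \emph{convex partition} is a Borel map $F\colon\Omega_F\to CC(\R^n)$, defined on a Borel set $\Omega_F\subset\R^n$ with Lebesgue-null complement, such that for all $x\in\Omega_F$
\begin{equation*}
x\in F(x)\quad\text{and}\quad F(y)=F(x)\text{ whenever }y\in F(x)\cap\Omega_F.
\end{equation*}
Its values are called \emph{cells}. It is \emph{invariant} if $Y\in F(X)$ almost surely whenever the law of $(X,Y,Z)$ is an optimal plan.
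\end{definition}

Each point of $\Omega_F$ lies in exactly one cell. Since $\mu,\nu$ are absolutely continuous, invariance means that $F(X)=F(Y)$ almost surely.

\subsection{The contact relation}\label{s:contact}

Put
\begin{equation*}
\varphi=\tfrac14\norm{\cdot}^2+\tfrac12u,\quad \psi=\tfrac14\norm{\cdot}^2-\tfrac12u,\quad p=D\varphi,\quad q=D\psi.
\end{equation*}
Then $p+q=\mathrm{id}$, and $\varphi,\psi$ are convex because $Du$ is $1$-Lipschitz. We write $x\preceq y$ if there is $z\in\R^n$ with
\begin{equation}\label{eqn:pq}
q(z)=q(x)\quad\text{and}\quad p(z)=p(y).
\end{equation}
This relation is reflexive. Condition (\ref{eqn:pq}) forces $z=q(x)+p(y)$, that is,
\begin{equation}\label{eqn:incr}
z-x=p(y)-p(x)\quad\text{and}\quad z-y=q(x)-q(y).
\end{equation}

\begin{lemma}\label{lem:gap}
The fibres of $p$ and of $q$ are convex, and (\ref{eqn:contact}) is equivalent to (\ref{eqn:pq}). Moreover, there is a continuous function $d\geq0$ on $\R^n\times\R^n$ such that $d(x,y)=0$ exactly when $x\preceq y$, and such that for all $w,x,y\in\R^n$
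\begin{equation}\label{eqn:three}
d(w,x)+d(x,y)-d(w,y)=\langle p(y)-p(x),q(w)-q(x)\rangle.
\end{equation}
\end{lemma}
\begin{proof}
The functions
\begin{equation*}
\varphi_y(z)=\varphi(z)-\varphi(y)-\langle p(y),z-y\rangle,\quad \psi_x(z)=\psi(z)-\psi(x)-\langle q(x),z-x\rangle
\end{equation*}
are convex, with minimum zero. Their zero sets are therefore convex and equal to their sets of critical points, namely $\{p=p(y)\}$ and $\{q=q(x)\}$. The right-hand side of (\ref{eqn:contact}) minus the left-hand side is $2\psi_x(z)+2\varphi_y(z)$. This proves the first two claims.

As $\varphi+\psi=\frac12\norm{\cdot}^2$, completing the square gives
\begin{equation*}
d(x,y):=\min_{z\in\R^n}\big(\psi_x(z)+\varphi_y(z)\big)=\alpha(x)+\beta(y)-\langle q(x),p(y)\rangle
\end{equation*}
for some continuous functions $\alpha,\beta$. This minimum is non-negative, and it vanishes exactly when $x\preceq y$. In $d(w,x)+d(x,y)-d(w,y)-d(x,x)$ the terms $\alpha,\beta$ cancel, leaving the right-hand side of (\ref{eqn:three}). Finally, $d(x,x)=0$.
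\end{proof}

By the Rademacher theorem, $Du$ is differentiable at each point of a Borel set $\Omega$ with Lebesgue-null complement. For $x\in\Omega$ put
\begin{equation*}
W_1(x)=\ker Dq(x),\quad W_2(x)=\ker Dp(x).
\end{equation*}
The symmetric matrix $D^2u(x)$ acts as $+1$ on $W_1(x)$ and as $-1$ on $W_2(x)$, so these subspaces are orthogonal. The following lemma is the key step.

\begin{lemma}\label{lem:trans}
If $x\in\Omega$ and $w\preceq x\preceq y$, then
\begin{equation*}
p(y)-p(x)\in W_1(x),\quad q(w)-q(x)\in W_2(x),\quad\text{and}\quad w\preceq y.
\end{equation*}
\end{lemma}
\begin{proof}
By (\ref{eqn:pq}) and (\ref{eqn:incr}), $q$ takes the same value at $x$ and at $x+p(y)-p(x)$. Its fibres are convex, so it is constant on the segment joining these points. Hence $p(y)-p(x)\in\ker Dq(x)$. Likewise, $p$ is constant on the segment from $x$ to $x+q(w)-q(x)$, so $q(w)-q(x)\in\ker Dp(x)$. The right-hand side of (\ref{eqn:three}) thus vanishes, and $d(w,y)=d(w,x)+d(x,y)=0$.
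\end{proof}

\begin{example}
The assumption $x\in\Omega$ is needed. For the potential $u(t)=t\abs{t}/2$ considered in \cite[Section 5]{Ciosmak} we have $p(t)=\max(t,0)$ and $q(t)=\min(t,0)$. Then $-1\preceq0\preceq1$, but $-1\not\preceq1$.
\end{example}

\subsection{Leaves and their invariance}\label{s:leaves}

Taking $w=y$ in (\ref{eqn:three}) gives
\begin{equation*}
d(x,y)+d(y,x)=\tfrac14\big(\norm{y-x}^2-\norm{Du(y)-Du(x)}^2\big).
\end{equation*}
For $x\in\Omega$ we may therefore define
\begin{equation*}
L(x)=\{y\mid x\preceq y\preceq x\}=\big\{y\mid \norm{Du(y)-Du(x)}=\norm{y-x}\big\}.
\end{equation*}

\begin{corollary}\label{cor:leaves}
The map $L$ is a convex partition, and $Du$ is isometric on its cells.
\end{corollary}
\begin{proof}
The set $L(x)$ is closed and contains $x$, and $L$ is Borel by Lemma~\ref{lem:meas}. If $y,y'\in L(x)$, then transitivity through $x$ gives $y\preceq y'\preceq y$. Thus $Du$ is isometric on $L(x)$. If also $y\in\Omega$, this shows $L(x)\subset L(y)$, and exchanging $x$ and $y$ gives equality.

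Let $m$ be the midpoint of $y,y'\in L(x)$. The points $Du(y),Du(y')$ are at distance $\norm{y-y'}$, and $Du(m)$ is within half that distance of each, so it is their midpoint. The triangles $x,y,y'$ and $Du(x),Du(y),Du(y')$ have equal sides, hence equal medians. Therefore $m\in L(x)$, and the closed set $L(x)$ is convex.
\end{proof}

In the terminology of \cite{Leaves}, $L(x)$ is thus the leaf of $Du$ through $x$.

\begin{proposition}\label{pro:inv}
The partition $L$ is invariant.
\end{proposition}
\begin{proof}
The closed set $U(x)=\{y\mid x\preceq y\}$ is a Borel function of $x$, by Lemma~\ref{lem:meas}. Let the law of $(X,Y,Z)$ be an optimal plan. Almost surely $X,Y\in\Omega$ and (\ref{eqn:pq}) holds. Hence $X\preceq Y$, and $U(Y)\subset U(X)$ by Lemma~\ref{lem:trans}.

Condition (\ref{eqn:pq}) also gives $Y\preceq Z\preceq X$, the witnessing points being $Y$ and $X$ respectively. For the plan $\sigma_0$ we have $Z\in\Omega$ almost surely, so $Y\preceq X$ and $U(X)=U(Y)$. Consequently
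\begin{equation*}
\int\Phi(U(x))\,d\mu(x)=\int\Phi(U(y))\,d\nu(y).
\end{equation*}
This equality involves only $\mu$ and $\nu$. By (\ref{eqn:mono}), $U(X)=U(Y)$ almost surely under every optimal plan. In particular $X\in U(Y)$, so $Y\in L(X)$.
\end{proof}

\section{Covariance matrices, bimartingale couplings and orthogonal increments}\label{s:orth}

In this section $\mu,\nu\in\mathcal P_2(\R^n)$ are arbitrary. The two lemmas will be applied to conditional measures.

\subsection{The covariance identity}

\begin{lemma}\label{lem:cov}
Let $(X,Y,Z)$ have law $\sigma\in\Sigma(\mu,\nu)$. Suppose that $Z-X\in W_1$ and $Z-Y\in W_2$ almost surely, for some orthogonal subspaces $W_1,W_2$. Let $V_1,V_2$ be the positive and negative subspaces of $C=\int xx^*\,d(\nu-\mu)(x)$. Then $Z-X\in V_1$ and $Z-Y\in V_2$ almost surely, and $\int c\,d\sigma=\frac12\norm{C}_1$.
\end{lemma}
\begin{proof}
Orthogonality gives $\norm{Z-X}\leq\norm{Y-X}$, so $Z$ is square-integrable. By (\ref{eqn:mart}),
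\begin{align*}
M&:=\E(Z-X)(Z-X)^*=\E ZZ^*-\E XX^*,\\
N&:=\E(Z-Y)(Z-Y)^*=\E ZZ^*-\E YY^*.
\end{align*}
Hence $C=M-N$. The matrices $M,N$ are positive semi-definite, and their ranges lie in the orthogonal subspaces $W_1,W_2$. They are therefore the positive and negative parts of $C$. Thus $\ran M=V_1$, $\ran N=V_2$ and $\norm{C}_1=\mathrm{tr}M+\mathrm{tr}N=2\int c\,d\sigma$. For $v\in\ker M$ we have $\E\langle v,Z-X\rangle^2=0$, so $Z-X\in(\ker M)^\perp=V_1$ almost surely. The same argument applies to $Z-Y$.
\end{proof}

\subsection{Bimartingale couplings and convex-concave order}

\begin{lemma}\label{lem:bimart}
Let $V_1,V_2$ be orthogonal subspaces, let $\mu,\nu$ be concentrated on a translate $A$ of $V_1\oplus V_2$, and put $R(x,y)=(x,y,x+P_{V_1}(y-x))$. The plans in $\Sigma(\mu,\nu)$ under which $Z-X\in V_1$ and $Z-Y\in V_2$ almost surely are exactly the measures $R_\#\pi$ with $\pi\in\Gamma_{bm}(\mu,\nu,V_1,V_2)$. If such a plan exists, then $\mu\prec_{c-c}\nu$ with respect to $V_1,V_2$.
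\end{lemma}
\begin{proof}
For $x,y\in A$, the conditions $z-x\in V_1$ and $z-y\in V_2$ hold if and only if $(x,y,z)=R(x,y)$. In that case $z-x=P_{V_1}(y-x)$ and $z-y=P_{V_2}(x-y)$, so (\ref{eqn:mart}) is equivalent to (\ref{eqn:bimart}). Now let $f$ be a test function for the convex-concave order. The conditional Jensen inequality, on $X+V_1$ given $X$ and on $Y+V_2$ given $Y$, yields $\E f(X)\leq\E f(Z)\leq\E f(Y)$.
\end{proof}

\section{Decomposition of optimal plans}\label{s:descr}

\subsection{The finest invariant partition}

\begin{lemma}\label{lem:finest}
There is an invariant convex partition $F$ such that, for every invariant convex partition $G$, we have $F(x)\subset G(x)$ for $\mu$-almost every $x$. It may be chosen with $\Omega_F\subset\Omega$ and $F(x)\subset L(x)$ for all $x\in\Omega_F$.
\end{lemma}
\begin{proof}
If $F_0,F_1,\dotsc$ are invariant convex partitions, then so is $x\mapsto\bigcap_kF_k(x)$, defined on $\bigcap_k\Omega_{F_k}$. Indeed, measurability follows from Lemma~\ref{lem:meas} applied to $\sum_k2^{-k}\min\{1,\dist(y,F_k(x))\}$, and the other requirements are immediate.

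Take $F_0=L$, which is invariant by Proposition~\ref{pro:inv}. Let $(F_k)_{k\geq1}$ be a minimising sequence for $G\mapsto\int\Phi(G(x))\,d\mu(x)$ among invariant convex partitions. Then $F=\bigcap_{k\geq0}F_k$ is a minimiser. For any invariant $G$ the partition $F\cap G$ is a competitor, so $F\cap G=F$ holds $\mu$-almost everywhere by (\ref{eqn:mono}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $F$ be as in Lemma~\ref{lem:finest}. Its cells form the required family.

\emph{Step 1. Conditional measures.}
Invariance, applied to $\sigma_0$, gives $\theta:=F_\#\mu=F_\#\nu$. Let $\mu_\cS,\nu_\cS$ be regular conditional distributions of $\mu,\nu$ given $F=\cS$; see \cite[Section 10.4]{Bogachev}. Outside a Borel $\theta$-null set they have finite second moments and are concentrated on $\{x\mid F(x)=\cS\}\subset\cS$; in particular, $\cS$ is then a cell. On the null set we replace both by $\delta_0$. This gives \ref{i:dis} and \ref{i:conc}. The matrix $C_\cS$ is a Borel function of $\cS$. So are the projections onto $V(\cS)_1$, $V(\cS)_2$ and $\ker C_\cS$, which are pointwise limits of continuous functions of $C_\cS$.

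\emph{Step 2. Conditional plans.}
Let $(X,Y,Z)$ have an optimal law $\sigma$, and let $\sigma_\cS$ be its conditional law given $T=\cS$, where $T=F(X)=F(Y)$. Since $T$ is both a function of $X$ and a function of $Y$, the first two marginals of $\sigma_\cS$ are $\mu_\cS,\nu_\cS$ for $\theta$-almost every $\cS$, and
\begin{equation*}
\E\big(g(X)(Z-X)\mid T\big)=\E\big(g(Y)(Z-Y)\mid T\big)=0
\end{equation*}
for each bounded Borel $g$. Letting $g$ run through the indicators of a countable algebra generating the Borel sets, we obtain $\sigma_\cS\in\Sigma(\mu_\cS,\nu_\cS)$ for $\theta$-almost every $\cS$. With $\sigma=\sigma_0$ this proves \ref{i:bary}.

For $\theta$-almost every $\cS$, the plan $\sigma_\cS$ is concentrated on triples that satisfy (\ref{eqn:incr}) and have $x,y\in\cS$. Fix such an $\cS$ and a point $x_0$ with $\cS=F(x_0)\subset L(x_0)$. By Lemma~\ref{lem:trans},
\begin{equation*}
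p(\cS)\subset p(x_0)+W_1(x_0)\quad\text{and}\quad q(\cS)\subset q(x_0)+W_2(x_0).
\end{equation*}
So (\ref{eqn:incr}) gives $z-x\in W_1(x_0)$ and $z-y\in W_2(x_0)$, and Lemma~\ref{lem:cov} applies to $\sigma_\cS$. It yields
\begin{equation}\label{eqn:directions}
z-x\in V(\cS)_1\text{ and }z-y\in V(\cS)_2\quad\text{for }\sigma_\cS\text{-almost every }(x,y,z),
\end{equation}
as well as $\int c\,d\sigma_\cS=\frac12\norm{C_\cS}_1$. Integrating with respect to $\theta$ proves (\ref{eqn:cost}).

\emph{Step 3. Non-degeneracy.}
For $x\in\Omega_F$ put
\begin{equation*}
G(x)=F(x)\cap\big(x+\ran C_{F(x)}\big).
\end{equation*}
This is the zero set of $y\mapsto\dist(y,F(x))+\norm{P_{\ker C_{F(x)}}(y-x)}$, so $G$ is Borel by Lemma~\ref{lem:meas}. It cuts each cell of $F$ into parallel slices, and is therefore a convex partition. By (\ref{eqn:directions}), $Y-X\in\ran C_{F(X)}$ almost surely under every optimal plan, so $G$ is invariant. Lemma~\ref{lem:finest} now gives $F(x)\subset x+\ran C_{F(x)}$ for $\mu$-almost every $x$. Hence $V(\cS)\subset\ran C_\cS$ for $\theta$-almost every $\cS$.

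Conversely, by \ref{i:bary} we have $C_\cS=\int(x-b)(x-b)^*\,d(\nu_\cS-\mu_\cS)(x)$ for any $b\in\cS$, so $\ran C_\cS\subset V(\cS)$ by \ref{i:conc}. Thus $V(\cS)=\ran C_\cS=V(\cS)_1\oplus V(\cS)_2$, which is \ref{i:nondeg}.

\emph{Step 4. Characterisation of optimal plans.}
One admissible choice of $z(\cS)$ is the point of $\cS$ nearest to the origin. It is the unique zero of $y\mapsto\dist(y,\cS)+\big\lvert\norm{y}-\dist(0,\cS)\big\rvert$, hence Borel by Lemma~\ref{lem:meas}. For any admissible choice, $(\cS,x,y)\mapsto R_\cS(x,y)$ is Borel. By \ref{i:nondeg}, for $\theta$-almost every $\cS$ we have
\begin{equation*}
R_\cS(x,y)=\big(x,y,x+P_{V(\cS)_1}(y-x)\big)\quad\text{for all }x,y\in\cS,
\end{equation*}
and Lemma~\ref{lem:bimart} applies to $\mu_\cS,\nu_\cS$ on the affine hull of $\cS$.

Let $\sigma$ be optimal, and let $\pi_\cS$ be the law of $(X,Y)$ under $\sigma_\cS$. By (\ref{eqn:directions}) and Lemma~\ref{lem:bimart}, for $\theta$-almost every $\cS$ the measure $\pi_\cS$ is a bimartingale coupling with respect to $V(\cS)_1,V(\cS)_2$, and $\sigma_\cS=(R_\cS)_\#\pi_\cS$. This gives (\ref{eqn:mixture}). With $\sigma=\sigma_0$, the same lemma gives \ref{i:order}.

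Conversely, let $\sigma$ be of the form (\ref{eqn:mixture}). By Lemmas~\ref{lem:bimart} and~\ref{lem:cov}, for $\theta$-almost every $\cS$ the plan $(R_\cS)_\#\pi_\cS$ belongs to $\Sigma(\mu_\cS,\nu_\cS)$ and has cost $\frac12\norm{C_\cS}_1$. Hence $\int c\,d\sigma=\mathcal J(\mu,\nu)$ by (\ref{eqn:cost}). This value is finite, so the third coordinate is $\sigma$-integrable. The marginal and martingale constraints are linear in the plan, so integrating them and using \ref{i:dis} gives $\sigma\in\Sigma(\mu,\nu)$. Thus $\sigma$ is optimal.
\end{proof}

\begin{remark}
The partition constructed in \cite{Ciosmak} may depend on the optimal potential. The definition of an invariant partition mentions neither $u$ nor $\sigma_0$, and the first assertion of Lemma~\ref{lem:finest} determines $F$ up to a $\mu$-null set. Hence the measure $\theta$ obtained above depends only on $\mu$ and $\nu$, and so do $\mu_\cS,\nu_\cS$ up to a $\theta$-null set. For every optimal potential $u$, $\theta$-almost every cell lies in a leaf of $Du$.
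\end{remark}

\begin{thebibliography}{99}

\bibitem{Beer}
G.~Beer, \emph{A Polish topology for the closed subsets of a Polish space}, Proc. Amer. Math. Soc. \textbf{113} (1991), 1123--1133.

\bibitem{BC}
S.~Bianchini and L.~Caravenna, \emph{On the extremality, uniqueness and optimality of transference plans}, Bull. Inst. Math. Acad. Sin. (N.S.) \textbf{4} (2009), 353--454.

\bibitem{BD}
S.~Bianchini and S.~Daneri, \emph{On Sudakov's type decomposition of transference plans with norm costs}, arXiv:1311.1918.

\bibitem{Bogachev}
V.~I. Bogachev, \emph{Measure theory}, vol.~II, Springer, Berlin, 2007.

\bibitem{B}
K.~Bo\l{}botowski, \emph{Bi-martingale optimal transport and its applications}, arXiv:2510.27451.

\bibitem{BB}
K.~Bo\l{}botowski and G.~Bouchitt\'e, \emph{Kantorovich--Rubinstein duality theory for the Hessian}, arXiv:2412.00516.

\bibitem{CT}
G.~Chen and M.~Teboulle, \emph{Convergence analysis of a proximal-like minimization algorithm using Bregman functions}, SIAM J. Optim. \textbf{3} (1993), 538--543.

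\bibitem{Leaves}
K.~J. Ciosmak, \emph{Leaves decompositions in Euclidean spaces}, J. Math. Pures Appl. \textbf{154} (2021), 212--244.

\bibitem{Ciosmak}
K.~J. Ciosmak, \emph{Localisation for the second-order Beckmann problem: bimartingale couplings and leaf decompositions}, arXiv preprint, February 2025; version dated 17 November 2026.

\bibitem{DMT}
H.~De~March and N.~Touzi, \emph{Irreducible convex paving for decomposition of multi-dimensional martingale transport plans}, Ann. Probab. \textbf{47} (2019), 1726--1774.

\bibitem{LeGruyer}
E.~Le~Gruyer, \emph{Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space}, Geom. Funct. Anal. \textbf{19} (2009), 1101--1118.

\bibitem{Moreau}
J.-J. Moreau, \emph{Proximit\'e et dualit\'e dans un espace hilbertien}, Bull. Soc. Math. France \textbf{93} (1965), 273--299.

\bibitem{Wells}
J.~C. Wells, \emph{Differentiable functions on Banach spaces with Lipschitz derivatives}, J. Differential Geom. \textbf{8} (1973), 135--152.

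\end{thebibliography}

\end{document}
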